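# Uniformity in the Loss Function for the k Nearest Neighbors M-Regression with Functional Data: Rate and Exact Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent data with a functional covariate, Bachir, Almanjahie and Attouch stated an almost complete rate for the kNN M-regression estimator at a point. It is uniform in the number of neighbors $k\in[k_1,k_2]$, for one fixed loss. We show that this rate holds on a single event for all convex losses whose score is monotone in the response and satisfies a local slope condition and a Bernstein moment condition. No entropy condition is needed, and both the loss and $k$ may be chosen from the data.

We then find the exact cost of this uniformity. Take additive noise with a Lipschitz log-density, and all convex losses $\ell(y-t)$ with gross-error sensitivity at most $B_n$, where $B_n^2=n^{\gamma+o(1)}$, $B_n^2\log n=o(k_1)$ and $k_2=o(n)$. Under mild conditions on the kernel, the design and the regression function, the largest standardized stochastic error $R_n$ satisfies
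$$\mathbb P(R_n^2>s\log n)=n^{-I_\gamma(s)+o(1)}\quad(s>\gamma),\qquad I_\gamma(s)=\tfrac12\big(s^{1/3}-\gamma^{1/3}\big)^2\big(s^{1/3}+2\gamma^{1/3}\big).$$
The exact almost complete constant increases from $\sqrt2$ at $\gamma=0$ to $3^{3/4}$ at $\gamma=1$.

**Keywords:** Functional data analysis, robust regression, kNN method, uniform nearest neighbor consistency, data-driven loss, almost complete convergence, chi-bar-squared distribution.

## 1 Introduction

Consider $n\ge3$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space, and fix $x\in\mathcal F$. Let $\rho(y,t)$ be a loss that is convex in $t$. Its score $\psi(y,t)$ is a subgradient in $t$. The M-regression $\theta_x(\rho)$ is the point where $t\mapsto\mathbb E[\psi(Y,t)\mid X=x]$ changes sign.

Write $d_i=d(x,X_i)$, and let $H_k$ be the $k$-th smallest $d_i$. For a kernel $K$, the kNN estimator is any
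$$\hat\theta_{k,\rho}\in\operatorname*{argmin}_{t\in\mathbb R}\sum_{i=1}^n w_{ik}\,\rho(Y_i,t),\qquad w_{ik}=K(d_i/H_k),\tag{1}$$
with the convention $0/0=0$. Put $\phi_x(h)=\mathbb P(d(x,X)\le h)$ and $\phi_x^{-1}(u)=\inf\{h\geq 0:\phi_x(h)\ge u\}$. For one smooth, strictly convex loss and a Hölder exponent $b$, the theorem of [Bachir, Almanjahie and Attouch (2020)] reads
$$\sup_{k_1\le k\le k_2}|\hat\theta_{k,\rho}-\theta_x(\rho)|=O\big(\phi_x^{-1}(k_2/n)^b\big)+O_{a.co.}\Big(\sqrt{\log n/k_1}\Big).\tag{2}$$
Here $U_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$.

Uniformity in $k$ justifies a data-driven number of neighbors. In robust estimation, however, the loss is tuned as well, through a scale, a truncation level or its whole shape. Eq. (2) does not cover this, and its authors list the unknown scale among their open questions.

Consistency uniformly in the number of neighbors was developed for functional data by [Kara, Laksaci, Rachdi et al. (2017)]. It was extended to expectiles by [Almanjahie, Bouzebda, Chikr Elmezouar et al. (2022)] and to Vapnik–Chervonenkis (VC) type classes of functions by [Bouzebda and Nezzal (2022)]. In $\mathbb R^d$, [Portier (2021)] gives non-asymptotic kNN bounds over VC classes. The scores of convex losses form the cone of all monotone functions, which is not of VC type. For a single convex loss, bounds uniform in the sample size appear in [Schreuder, Brunel and Dalalyan (2020)].

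Data-driven losses are studied by [Chichignoud and Lederer (2014)] in pointwise regression and by [Feng, Kao, Xu et al. (2024)], with cross-fitting, in linear regression. Adaptation to unknown noise in the location model is treated by [Compton and Valiant (2025); Wang and Gao (2026)]. These works analyze particular procedures. Our bounds hold for any rule that selects among the losses covered.

We prove three results.

- Theorem 1 is a non-asymptotic form of Eq. (2), valid simultaneously for all $k$ with enough total weight and all losses satisfying (H3) and (H4) below.
- Theorem 2 gives an explicit leading constant for bounded scores.
- Theorem 3 shows that this constant, and the whole polynomial tail exponent, are exact for additive noise with a Lipschitz log-density.

We know of no earlier determination of this exponent, even for the location model.

Several ingredients are classical. Variance-sensitive bounds for monotone classes go back at least to [Giné and Koltchinskii (2006)]. The Gaussian computation is the chi-bar-squared law of order restricted inference [Robertson, Wright and Dykstra (1988)]. Our Gaussian comparison is a multiplicative form of Lindeberg's replacement argument, in the spirit of [Zaitsev (1987)].

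Section 2 contains the conditions, the results and their proofs. Section 3 concludes.

## 2 Main results

Set
$$W_k=\sum_i w_{ik},\qquad V_k=\sum_i w_{ik}^2,\qquad m_k=W_k^2/V_k .$$
Thus $m_k$ is the effective number of neighbors. Throughout, $K$ takes values in $[0,1]$ and vanishes on $(1,\infty)$. The letters $c,C$ denote positive constants that may change from line to line. For suprema over uncountable classes, upper bounds refer to outer probability and lower bounds to inner probability.

**(H1)** $\phi_x(h)>0$ for all $h>0$. The integers $k_1\le k_2$ satisfy $k_1/\log n\to\infty$ and $k_2/n\to0$.

**(H2)** $K\ge c_K>0$ on an interval $[0,a)$ or $[0,a]$, with $0<a\le 1$, and $K=0$ elsewhere. Either this interval is $[0,1]$, or $\phi_x(h/2)\ge c\,\phi_x(h)$ for small $h$.

The next two conditions concern a loss $\rho$ with target $\theta=\theta_x(\rho)$. They involve constants $\lambda,\sigma,M,u_0>0$ and a nondecreasing function $\omega$ with values in $[0,\infty]$, all of which may depend on $\rho$ and $n$. The inequalities are required for both signs, whenever $\omega(d(x,z))<u\le u_0$.

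**(H3)** For each $t$, the map $y\mapsto\psi(y,t)$ is monotone, and
$$\pm\,\mathbb E[\psi(Y,\theta\pm u)\mid X=z]\ge\lambda\big(u-\omega(d(x,z))\big).$$

**(H4)** $\mathbb E[\,|\psi(Y,\theta\pm u)|^j\mid X=z]\le\frac{j!}2\sigma^2M^{j-2}$ for all integers $j\ge2$.

The monotonicity in (H3) holds for every loss $\ell(y-t)$ with $\ell$ convex. This includes the quadratic, Huber, quantile and expectile losses.

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $L=\log(2n/\delta)$. With probability at least $1-\delta$, simultaneously for all $k$ with $W_k\ge4L$ and all losses satisfying (H3) and (H4), minimizers in Eq. (1) exist and all satisfy*
$$|\hat\theta_{k,\rho}-\theta_x(\rho)|\le\omega(H_k)+\frac C\lambda\Big(\sigma\sqrt{\frac L{W_k}}+\frac{ML}{W_k}\Big),\tag{3}$$
*provided the right side is at most $u_0$.*

**Corollary:** *Assume (H1) and (H2). Let $\mathcal R$ be any family of losses satisfying (H3) and (H4) with common fixed constants, and with $\omega(h)=Ch^b$ for small $h$. Then*
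$$\max_{k_1\le k\le k_2}\ \sup_{\rho\in\mathcal R}\ \frac{|\hat\theta_{k,\rho}-\theta_x(\rho)|}{\phi_x^{-1}(2k/n)^b+\sqrt{\log n/k}}=O_{a.co.}(1).$$

In particular, the bound applies to any data-dependent $(\hat k,\hat\rho)\in[k_1,k_2]\times\mathcal R$, without sample splitting. For losses $\ell((y-t)/\hat s)$ ranging in such a family, the scale estimate $\hat s$ need not converge.

**Remark (comparison with Eq. (2)):** For one loss fixed in advance, the proof shows that monotonicity in $y$ can be dropped. The Corollary then gives Eq. (2), with a bound adapted to each $k$. It needs no entropy condition and no smoothness of $\rho$ or $K$. Three points in the conditions of [Bachir, Almanjahie and Attouch (2020)] need care.

1. We read their Hölder condition as a condition on the derivative of the conditional risk, which is the quantity in their bias term. Together with a positive second derivative at $\theta$, it gives the inequality in (H3).
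2. Their kernel lives on $(0,1/2)$. If $\lim_{h\to0}\phi_x(h/2)/\phi_x(h)$ lies in $(0,1)$, then (H2) holds and $\phi_x^{-1}(2k/n)=O(\phi_x^{-1}(k/n))$. Kernels bounded below on $[0,1]$ need no such regularity in (H2).
3. Finite moments of all orders cannot replace (H4). Take $X$ uniform on $[-1,1]$, $x=0$, the quadratic loss, a constant kernel and $k=\lfloor\log^2n\rfloor$. Let $Y$ be symmetric and independent of $X$, with $\mathbb P(|Y|>t)=e^{-\sqrt t}$. Isolating one summand shows that the error exceeds $C\sqrt{\log n/k}$ with probability at least $\exp(-O(\log^{3/4}n))$, which is not summable.

To obtain the exact constant, we measure the size of a class of losses by a sequence $B_n$.

**(H5)** $K$ has bounded variation, $B_n\ge1$, $\log B_n^2/\log n\to\gamma\in[0,1]$, and $B_n^2\log n=o(k_1)$.

Define
$$I_\gamma(s)=\frac s2-\frac32\gamma^{2/3}s^{1/3}+\gamma=\frac12\big(s^{1/3}-\gamma^{1/3}\big)^2\big(s^{1/3}+2\gamma^{1/3}\big).$$

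**Theorem 2:** *Assume (H1), (H2) and (H5), and let $s>\gamma$. Consider all losses that satisfy (H3) and, for the same $z$ and $u$,*
$$\mathbb E[\psi(Y,\theta\pm u)^2\mid X=z]\le\sigma^2,\qquad\sup_y|\psi(y,\theta\pm u)|\le B_n\sigma .$$
*With probability at least $1-n^{-I_\gamma(s)+o(1)}$, simultaneously for all these losses and all $k\in[k_1,k_2]$,*
$$|\hat\theta_{k,\rho}-\theta_x(\rho)|\le\omega(H_k)+\frac\sigma\lambda\sqrt{\frac{s\log n}{m_k}},\tag{4}$$
*provided the right side is at most $u_0$.*

The matching lower bound is proved in the additive model.

**(H6)** $Y=r(X)+\varepsilon$, where $r$ is continuous at $x$ and $\varepsilon$ is independent of $X$. The noise has distribution function $F$, median $e_0$ and a positive density $f$ such that $\log f$ is $\Lambda$-Lipschitz. Moreover $B_n\ge1/(2f(e_0))$.

The Laplace, logistic, Student and Cauchy laws satisfy (H6). Symmetry is not required.

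For a convex $\ell$ with bounded nonconstant right derivative $g$, put
$$\mu_g(u)=\mathbb Eg(\varepsilon+u),\qquad\lambda_g=\int f\,dg,\qquad\sigma_g^2=\mathbb Eg(\varepsilon)^2 .$$
Let $\mathcal L(B)$ be the set of all such $\ell$ with $\mu_g(0)=0$ and $\|g\|_\infty\le B\lambda_g$. The first requirement only normalizes the target to be $r(x)$. The second bounds the gross-error sensitivity, that is, the supremum of the influence function $|g|/\lambda_g$. The median loss $|u-e_0|$ belongs to $\mathcal L(B_n)$.

Write $\hat\theta_{k,\ell}$ for the estimator with loss $\ell(y-t)$. Let $\bar\theta_{k,\ell}$ be the root of $t\mapsto\sum_iw_{ik}\,\mu_g(r(X_i)-t)$. Since $\mu_g$ is increasing, the bias satisfies
$$|\bar\theta_{k,\ell}-r(x)|\le\max_{i:\,w_{ik}>0}|r(X_i)-r(x)|\tag{5}$$
for every loss. The largest standardized stochastic error is
$$R_n=\max_{k_1\le k\le k_2}\ \sup_{\ell\in\mathcal L(B_n)}\frac{\lambda_g\sqrt{m_k}}{\sigma_g}\,|\hat\theta_{k,\ell}-\bar\theta_{k,\ell}|,$$
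with $R_n=\infty$ if one of these $W_k$ vanishes.

**Theorem 3:** *Assume (H1), (H2), (H5) and (H6). Then $R_n^2/\log n\to\gamma$ in probability, and*
$$\mathbb P(R_n^2>s\log n)=n^{-I_\gamma(s)+o(1)}\qquad\text{for every }s>\gamma.\tag{6}$$
*Let $c_\gamma>\sqrt\gamma$ solve $I_\gamma(c_\gamma^2)=1$. Then $\sum_n\mathbb P(R_n>c\sqrt{\log n})$ converges for $c>c_\gamma$ and diverges for $c<c_\gamma$. In particular,*
$$c_0=\sqrt2,\qquad c_{1/2}=2,\qquad c_1=3^{3/4}.$$

The proof shows that the median loss with a single $k$ already has exponent $I_0(s)=s/2$. So uniformity in $k$ and in the loss leaves the almost complete constant unchanged exactly when $B_n=n^{o(1)}$. When $\gamma>0$, the factor $\sqrt{\log n}$ cannot be removed even for convergence in probability. Taking $r$ constant shows that the exponent in Theorem 2 cannot be improved.

### 2.1 Proofs of the theorems

We work conditionally on the covariates and write
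$$\nu_k(g)=\sum_iw_{ik}\big(g(Y_i)-\mathbb E[g(Y_i)\mid X_i]\big).$$
The theorems follow from four lemmas, which are proved in Section 2.2.

**Lemma 1:** *Under (H1) and (H2), there are $c>0$ and events $E_n$, determined by the covariates, such that $\mathbb P(E_n^c)=O(n^{-A})$ for every $A$. On $E_n$ we have $H_k\le\phi_x^{-1}(2k/n)$ and $W_k\ge ck$ for all $k\in[k_1,k_2]$.*

Under (H2) we also have $c_KW_k\le V_k\le W_k\le m_k$. All $o(1)$ terms below are uniform over the designs in $E_n$.

**Lemma 2:** *Let $Y_1,\dots,Y_n$ be independent real variables, not necessarily identically distributed. Let $w_i\in[-1,1]$, $W=\sum|w_i|$, $L\ge\log n$ and $W\ge4L$. With probability at least $1-2e^{-L}$,*
$$\Big|\sum_iw_i\big(g(Y_i)-\mathbb Eg(Y_i)\big)\Big|\le C_0\big(\sigma\sqrt{WL}+ML\big)$$
*simultaneously for all monotone $g$ and all $\sigma,M>0$ such that $\mathbb E|g(Y_i)|^j\le\frac{j!}2\sigma^2M^{j-2}$ whenever $j\ge2$ and $w_i\ne0$. The constant $C_0$ is absolute.*

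If $M\ge\|g\|_\infty$ and $W<4L$, the inequality holds trivially once $C_0\ge8$.

**Lemma 3:** *Assume (H1), (H2) and (H5), and let $s>\gamma$. On $E_n$, with conditional probability at least $1-n^{-I_\gamma(s)+o(1)}$,*
$$|\nu_k(g)|<\sigma\sqrt{sV_k\log n}$$
*for all $k\in[k_1,k_2]$, all $\sigma>0$ and all monotone $g$ such that $\|g\|_\infty\le B_n\sigma$ and $\mathbb E[g(Y_i)^2\mid X_i]\le\sigma^2$ whenever $w_{ik}>0$.*

**Lemma 4:** *Let $B_n^2=n^{\gamma+o(1)}$ with $\gamma>0$. Let $U_i$ be independent, with densities on $(0,1)$ between $1-\epsilon_n$ and $1+\epsilon_n$, where $\epsilon_n\to0$. Let $w_i\in[0,1]$, $V=\sum w_i^2$ and $B_n^2\log n=o(V)$. Let $T^*$ be the supremum of*
$$V^{-1/2}\sum_iw_i\big(G(U_i)-\mathbb EG(U_i)\big)$$
*over nondecreasing right-continuous step functions $G$ with $\int G=0$, $\int G^2\le1$ and $|G|\le B_n/\log^2n$. Then $\mathbb P(T^*>\sqrt{s\log n})$ is at least $n^{-I_\gamma(s)+o(1)}$ if $s>\gamma$, and it tends to $1$ if $0<s<\gamma$.*

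**Proof of Theorem 1 and of the Corollary:** By convexity, if $\sum_iw_{ik}\psi(Y_i,t)$ is positive at $\theta+u$ and negative at $\theta-u$, then minimizers exist and all lie in $[\theta-u,\theta+u]$.

Apply Lemma 2 to each $k$ with $W_k\ge4L$. The total failure probability is at most $2ne^{-L}=\delta$. Let $u$ be the right side of Eq. (3), with $C=2C_0$. Every index with $w_{ik}>0$ has $d_i\le H_k$, so (H3) and (H4) apply to it. Taking $g=\psi(\cdot,\theta\pm u)$ gives
$$\pm\sum_iw_{ik}\psi(Y_i,\theta\pm u)\ge\lambda W_k\big(u-\omega(H_k)\big)-C_0\big(\sigma\sqrt{W_kL}+ML\big)>0 .$$
This proves Theorem 1. The Corollary follows from the choice $\delta=n^{-2}$ and Lemma 1.

For one fixed loss, $u$ depends only on the covariates. We can then apply Lemma 2 to the variables $\psi(Y_i,\theta\pm u)$, with $g$ the identity. This doubles the failure probability and uses no monotonicity in $y$. ∎

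**Proof of Theorem 2:** Let $u$ be the right side of Eq. (4). Then $\lambda W_k(u-\omega(H_k))=\sigma\sqrt{sV_k\log n}$. The preceding argument applies with Lemmas 1 and 3 in place of Lemma 2. ∎

**Proof of Theorem 3:** We work on $E_n$. There $b_i=r(X_i)-r(x)$ is uniformly $o(1)$ over the indices with positive weight. For bounded nondecreasing $g$ we have $\mu_g'(u)=\int f(y-u)\,dg(y)$. Hence (H6) gives, for such nonconstant $g$ and for $h\ge0$,
$$e^{-\Lambda|u|}\lambda_g\le\mu_g'(u)\le e^{\Lambda|u|}\lambda_g,\qquad e^{-\Lambda|u|}\,\mathbb Eh(\varepsilon)\le\mathbb Eh(\varepsilon+u)\le e^{\Lambda|u|}\,\mathbb Eh(\varepsilon).\tag{7}$$
Also $\lambda_g=-\int gf'\le\Lambda\sigma_g$. For $\ell\in\mathcal L(B_n)$ it follows that
$$\sigma_g/\lambda_g\le B_n,\qquad\|g\|_\infty\le\Lambda B_n\sigma_g .$$
By Eqs. (5) and (7), uniformly in $k$ and $\ell$, and for $u=o(1)$,
$$\sum_iw_{ik}\,\mu_g\big(r(X_i)-\bar\theta_{k,\ell}-u\big)=-(1+o(1))\,\lambda_gW_ku.\tag{8}$$

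*Upper bound.* Take $u=\pm(\sigma_g/\lambda_g)\sqrt{s\log n/m_k}$, which is $o(1)$ by (H5). The monotone function $g(\cdot-\bar\theta_{k,\ell}-u)$ has conditional second moments at most $(1+o(1))\sigma_g^2$. Apply Lemma 3 with a level $s'\in(\gamma,s)$ and with $(1+\Lambda)B_n$ in place of $B_n$. By Eq. (8), on the event of that lemma, $\sum_iw_{ik}g(Y_i-\bar\theta_{k,\ell}-u)$ has the sign of $-u$. Thus
$$\mathbb P(R_n^2>s\log n)\le n^{-I_\gamma(s')+o(1)},$$
and we let $s'\uparrow s$.

*Lower bound for $\gamma=0$.* Take $k=k_1$, the median loss, $s'>s$ and $u=(\sigma_g/\lambda_g)\sqrt{s'\log n/m_k}$. The sum $\sum_iw_{ik}g(Y_i-\bar\theta_{k,\ell}-u)$ has bounded independent terms. Its variance is $(1+o(1))V_k$ and its mean is $-(1+o(1))\sqrt{s'V_k\log n}$.

Since $V_k/\log n\to\infty$, Lemma 6 below, in dimension one, shows that this sum is positive with probability at least $n^{-s'/2+o(1)}$. On that event $R_n^2\ge s'\log n$. Let $s'\downarrow s$.

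*Lower bound for $\gamma>0$.* Take $k=k_1$. By Eq. (7), Lemma 4 applies to the variables $U_i=F(Y_i-r(x))$ with $w_{ik}>0$. Fix $s>0$ and a small $\kappa>0$. Suppose that $T^*>\sqrt{s\log n}$, and let $G$ be a step function witnessing this inequality. Put
$$h(e)=G(F(e))+\frac{\operatorname{sign}(e-e_0)}{\log n},\qquad\Delta=(\sqrt s-\kappa)\sqrt{\frac{\log n}{m_k}},$$
with $\operatorname{sign}(0)=1$. Then
$$\mathbb Eh(\varepsilon)^2\le1+o(1),\qquad\lambda_h\ge\frac{2f(e_0)}{\log n},\qquad\|h\|_\infty\le\frac{B_n}{\log^2n}+1 .$$
By Hoeffding's inequality, the sign term contributes $o(\sqrt{V_k})$ to $\nu_k(h(\cdot-r(x)))$, outside an event of probability $O(n^{-A})$ for any fixed $A$. Off that event,
$$\nu_k\big(h(\cdot-r(x))\big)>W_k\Delta .$$

Since $k_1\ge n^{\gamma+o(1)}$, we have $\Delta/\lambda_h=o(1)$. By Eq. (7), there is $\tau=o(1)$ such that
$$\mu_h(\tau)=W_k^{-1}\sum_iw_{ik}\,\mu_h(b_i)+\Delta .$$
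Let $g=h(\cdot+\tau)-\mu_h(\tau)$, and let $\ell$ be a primitive of $g$. Then $\mu_g(0)=0$, $\sigma_g\le1+o(1)$, $\lambda_g=(1+o(1))\lambda_h$ and $\|g\|_\infty\le2\|h\|_\infty$. Hence $\ell\in\mathcal L(B_n)$ for large $n$.

At $t=r(x)+\tau$ we have
$$\sum_iw_{ik}\,g(Y_i-t)=\nu_k\big(h(\cdot-r(x))\big)-W_k\Delta>0,\qquad\sum_iw_{ik}\,\mu_g(r(X_i)-t)=-W_k\Delta .$$
The first relation gives $\hat\theta_{k,\ell}\ge t$. The second, with Eq. (8), gives $t-\bar\theta_{k,\ell}=(1+o(1))\Delta/\lambda_g$. Therefore $R_n\ge(\sqrt s-2\kappa)\sqrt{\log n}$ for large $n$.

Now apply Lemma 4, choose $A$ large and let $\kappa\downarrow0$. Levels $s>\gamma$ give the lower bound in Eq. (6). Levels $s<\gamma$, together with the upper bound, give the convergence in probability.

Finally, $I_\gamma$ is continuous and strictly increasing on $[\gamma,\infty)$, which gives the assertion on the series. The three values follow from $I_0(2)=I_{1/2}(4)=I_1(3\sqrt3)=1$. ∎

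### 2.2 Proofs of the lemmas

**Proof of Lemma 1:** Chernoff's bound gives $\mathbb P(H_k>\phi_x^{-1}(2k/n))\le e^{-k/4}$. If $K\ge c_K$ on $[0,1]$, then $W_k\ge c_Kk$.

Otherwise, let $h=\phi_x^{-1}(k/(2n))$. Since $\mathbb P(d_i<h)\le k/(2n)$, we have $\mathbb P(H_k<h)\le e^{-k/6}$. Iterating the inequality in (H2) gives $\phi_x(ah/2)\ge c'k/n$. So, with probability at least $1-e^{-c'k/8}$, at least $c'k/2$ observations satisfy $d_i\le ah/2$. When $H_k\ge h$, each of them has weight at least $c_K$. Sum these failure probabilities over $k$ and use (H1). ∎

The remaining proofs use four tools.

**(T1) Quantile transform.** Let $Q$ be the quantile function of a mixture $\sum_ip_i\,\mathrm{law}(Y_i)$. The randomized distributional transform [Rüschendorf (2009)] gives independent $U_i\in(0,1)$ such that $\sum_ip_i\,\mathrm{law}(U_i)$ is uniform and $Y_i=Q(U_i)$ almost surely when $p_i>0$. If $g$ is monotone, so is $g\circ Q$.

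In what follows,
$$\nu(G)=\sum_iw_i\big(G(U_i)-\mathbb EG(U_i)\big),\qquad|w_i|\le1,$$
and $V$ is a number such that $\sum_iw_i^2\,\mathbb P(U_i\in E)\le V|E|$ for all Borel sets $E$.

**(T2) Concentration.** Suppose that all members of a countable class satisfy $|G|\le b$ and $V\int G^2\le v$. Talagrand's inequality, in the form of [Klein and Rio (2005)], gives with probability at least $1-e^{-u}$
$$\sup|\nu(G)|\le2\,\mathbb E\sup|\nu(G)|+C(\sqrt{vu}+bu).$$
Our classes reduce to countable ones, by approximating monotone functions by rational step functions at the sample points and in $L^2$.

**(T3) Dyadic blocks.** For an interval $I$, let $Z(I)$ be the supremum of $|\nu(\mathbb 1_{I'})|$ over intervals $I'\subset I$. Symmetrize, order the $U_i$, and apply the inequalities of Doob and Khintchine. This gives $\mathbb EZ(I)^j\le C\,\mathbb E(\sum_iw_i^2\mathbb 1_I(U_i))^{j/2}$ for $j=2,4$. Hence
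$$\mathbb EZ(I)^2\le CV|I|,\qquad\mathbb EZ(I)^4\le C\big((V|I|)^2+V|I|\big).\tag{9}$$
If $G$ is monotone on $I$ and $|G|\le b$ there, integration over its level sets gives $|\nu(G\mathbb 1_I)|\le3bZ(I)$.

The *blocks* are the intervals $[2^{-j-1},2^{-j})$, $j\ge1$, and their mirror images about $1/2$. For a monotone $G$ and a block $D$, write $a_D=\sup_D|G|$. Then
$$\sum_Da_D^2|D|\le6\int G^2.\tag{10}$$
To see this, take $G$ nondecreasing. Its negative and positive parts satisfy
$$2^{-j-1}G_-(2^{-j})^2\le\int_{2^{-j-1}}^{2^{-j}}G_-^2,\qquad G_+(2^{-j})^2\le G_+(1/2)^2\le2\int G_+^2 .$$
So $\sum_j2^{-j}G(2^{-j})^2\le2\int G^2$. Bound $a_D^2$ by the sum of the squared values at the endpoints of $D$. Each half of $(0,1)$ then contributes at most $3\int G^2$.

**(T4) The chi-bar-squared law.** Let $\mathbb W$ be Gaussian white noise on $(0,1)$. Let $\mathcal G_N$ consist of the nondecreasing functions that are constant on the intervals of the grid of mesh $1/N$ and satisfy $\int G=0$ and $\int G^2\le1$. Put $T_N=\sup_{\mathcal G_N}\mathbb W(G)$.

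The law of $T_N^2$ is a mixture of the laws $\chi^2_{j-1}$, $1\le j\le N$. The $j$-th weight is the probability that a uniform permutation of $N$ objects has $j$ cycles [Robertson, Wright and Dykstra (1988), Chapter 2]. Therefore, for $\alpha<1$ and $q=(1-\alpha)^{-1/2}$,
$$\mathbb Ee^{\alpha T_N^2/2}=\prod_{j=2}^N\Big(1+\frac{q-1}j\Big)=N^{q-1+o(1)}.\tag{11}$$
Dropping the constraint $\int G=0$ adds an independent $\chi^2_1$ variable to $T_N^2$, which multiplies this expectation by $q$.

For $\gamma,s>0$, optimization at $q=(s/\gamma)^{1/3}$ gives
$$\sup_{\alpha<1}\{\alpha s/2-\gamma(q-1)\}=I_\gamma(s).\tag{12}$$
For $s>\gamma\ge0$, the same value is obtained over $0<\alpha<1$.

If $N=n^{\gamma+o(1)}$ with $\gamma>0$, the limiting cumulant function $\gamma(q-1)$ is differentiable and steep. By the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6], $T_N^2/\log n$ satisfies the large deviation principle with speed $\log n$ and rate function $I_\gamma$.

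**Proof of Lemma 2:** Use (T1) with $p_i=|w_i|/W$, so that we may take $V=W$. Put $p=L/W\le1/4$ and $e_*(t)=e^t-1-t$. Let $G=g\circ Q/(\sigma/\sqrt p+2M)$. Expanding the exponential and using the moment condition gives
$$\int e_*(|G|)\le p.\tag{13}$$
It suffices to show that $|\nu(G)|\le CL$ for all monotone $G$ satisfying Eq. (13).

Such a $G$ has $\int G^2\le2p$. Let $\check u=\min(u,1-u)$. By monotonicity, $|G|\ge|G(u)|$ on one side of $u$, so $e_*(|G(u)|)\le p/\check u$. Consequently
$$|G(u)|\le\sqrt{2p/\check u},\qquad\text{and}\qquad|G(u)|\le2+\log(p/\check u)\quad\text{if }\check u\le p .$$
Let $p_0\in(p/2,p]$ be a power of $2$.

*The tails $\check u\le p_0$.* Put $\xi_i=(2+\log(p/\check U_i))\mathbb 1\{\check U_i\le p\}$. Then $\sum|w_i|\,\mathbb E\xi_i=6L$. By convexity,
$$\mathbb E\exp\Big(\frac12\sum_i|w_i|\xi_i\Big)\le\exp\Big(\sum_i|w_i|\,\mathbb E(e^{\xi_i/2}-1)\Big)\le e^{4eL}.$$
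So, with probability at least $1-e^{-L}$, the tails contribute at most $(8e+8)L$ for every $G$.

*The center $\check u>p_0$.* Up to endpoints, this set is a union of at most $C\log n\le CL$ blocks, and $|G|\le2$ on it. By (T3) and the Cauchy–Schwarz inequality, the expected supremum of its contribution is at most
$$3\sqrt{12p}\,\Big(\sum_D\frac{\mathbb EZ(D)^2}{|D|}\Big)^{1/2}\le C\sqrt{pWL}=CL .$$
Apply (T2) with $b=2$, $v=2L$ and $u=L$. ∎

The exact constant requires a finer partition. Fix $\eta\le1/4$, a power of $2$, and let $1\le B\le\sqrt n$. Let $p_0$ be the largest power of $2$ not exceeding $\eta/B^2$. Divide each block between $p_0$ and $1-p_0$ into $1/\eta$ equal intervals. These intervals and the two end intervals of length $p_0$ are the *cells*.

For fixed $\eta$, there are $O(\log n)$ cells. Each is a union of intervals of the grid of mesh $1/N_0$, where $N_0=1/(\eta p_0)\le2B^2/\eta^2$.

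Let $\bar G$ be the right-continuous function that equals, on each cell $I$, the average $\bar G_I$ of $G$. This operation preserves monotonicity and the integral. It does not increase the $L^2$ norm or the supremum norm.

**Lemma 5:** *Fix $A>0$ and suppose $B^2\log n=o(V)$. For large $n$, with probability at least $1-n^{-A}$,*
$$|\nu(G-\bar G)|\le C_A\,\eta^{1/4}\sqrt{V\log n}$$
*for all monotone $G$ with $\int G^2\le1$ and $|G|\le B$. The constant $C_A$ depends only on $A$. The same bound holds with $\mathbb W$ in place of $\nu/\sqrt V$, for $G\in\mathcal G_N$ with $N\le B^2$.*

**Proof of Lemma 5:** The oscillations of $G$ over the cells of a block $D$ add up to at most $2a_D$. By (T3),
$$|\nu(G-\bar G)|\le6\sum_Da_D\max_{I\subset D}Z(I)+6B\big(Z(I_-)+Z(I_+)\big),$$
where $I_\pm$ are the end cells. For large $n$ every cell has $V|I|\ge1$. Eq. (9) then gives
$$\mathbb E\max_{I\subset D}Z(I)^2\le\Big(\sum_{I\subset D}\mathbb EZ(I)^4\Big)^{1/2}\le C\sqrt\eta\,V|D| .$$
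For large $n$ the number of blocks is at most $C\log n$, with $C$ absolute. By Eq. (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\sup_G|\nu(G-\bar G)|\le C\eta^{1/4}\sqrt{V\log n}+CB\sqrt{Vp_0}\le C\eta^{1/4}\sqrt{V\log n}.$$
Moreover $|G-\bar G|\le2B$, and
$$\int(G-\bar G)^2\le4\eta\sum_Da_D^2|D|+8B^2p_0\le32\eta .$$
Apply (T2) with $u=A\log n$, noting that $B\log n=o(\sqrt{V\log n})$.

For white noise, the analogues of Eq. (9) are $\mathbb EZ(I)^2\le C|I|$ and $\mathbb EZ(I)^4\le C|I|^2$. The Gaussian concentration inequality replaces (T2). ∎

**Lemma 6:** *Let $S=\sum_i\xi_i$ be a sum of independent centered vectors in $\mathbb R^N$, with $N=O(\log n)$. Suppose that $\max_i|\xi_i|\le\beta_n$ and $\sum_i\mathbb E|\xi_i|^3\le\beta_n$, where $\beta_n\sqrt{\log n}\to0$. Let $S'$ be centered Gaussian with the covariance of $S$. For fixed $\kappa,A>0$, uniformly over nonempty Borel sets $E$,*
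$$\mathbb P(S\in E)\le n^{o(1)}\,\mathbb P\big(\operatorname{dist}(S',E)\le\kappa\sqrt{\log n}\big)+n^{-A}.$$
*The same holds with $S$ and $S'$ exchanged.*

**Proof of Lemma 6:** Put $t=(A+1)\sqrt{\log n}/\kappa$, so that $t\beta_n\le1$ for large $n$. Let $\zeta$ be standard normal in $\mathbb R^N$, and define
$$h(z)=-t\,\mathbb E\operatorname{dist}(z+\zeta/t,E),\qquad\Theta=e^h .$$
Then $h$ is $t$-Lipschitz and $|h+t\operatorname{dist}(\cdot,E)|\le\sqrt N$. Gaussian integration by parts bounds the $j$-th derivative of $h$ in a direction $v$ by $C(t|v|)^j$, for $j\le3$. Hence
$$|D^3\Theta(z)[v,v,v]|\le Ct^3|v|^3\Theta(z),\qquad e^{-t|v|}\le\frac{\Theta(z+v)}{\Theta(z)}\le e^{t|v|}.$$

Let $\xi_i'$ be independent centered Gaussian vectors with the covariances of the $\xi_i$. Since $t^2\mathbb E|\xi_i'|^2\le1$,
$$\mathbb E|\xi_i'|^3e^{t|\xi_i'|}\le C(\mathbb E|\xi_i'|^2)^{3/2}\le C\,\mathbb E|\xi_i|^3 .$$
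Taylor's formula therefore gives
$$|\mathbb E\Theta(z+\xi_i)-\mathbb E\Theta(z+\xi_i')|\le Ct^3\,\mathbb E|\xi_i|^3\,\Theta(z).$$
By Jensen's inequality, both expectations on the left are at least $\Theta(z)/e$. So their ratio and its inverse are at most $1+Ct^3\mathbb E|\xi_i|^3$, for every $z$.

Replacing the summands one at a time gives $|\log\mathbb E\Theta(S)-\log\mathbb E\Theta(S')|\le Ct^3\beta_n$. It follows that
$$\mathbb P(S\in E)\le e^{2\sqrt N+Ct^3\beta_n}\Big(\mathbb P\big(\operatorname{dist}(S',E)\le\kappa\sqrt{\log n}\big)+n^{-A-1}\Big).$$
The exponent is $o(\log n)$, and the argument is symmetric in $S$ and $S'$. ∎

We apply Lemma 6 to the vector of cell sums
$$S=\Big(\frac{\nu(\mathbb 1_I)}{\sqrt{V|I|}}\Big)_{I\text{ cell}}.\tag{14}$$
Its summands have norm at most $2\max_I(V|I|)^{-1/2}$. Their third moments add up to at most $C\sum_I(V|I|)^{-1/2}$. The block lengths are geometric, so both quantities are at most $C_\eta B/\sqrt V$. Thus Lemma 6 applies whenever $B^2\log n=o(V)$.

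**Proof of Lemma 3:** By homogeneity take $\sigma=1$. Fix $A>I_\gamma(s)$ and a small $\eta$.

*Step 1: reduction to $O(\log n)$ values of $k$.* Let $\tilde K(u)$ be the total variation of $K$ on $[u,\infty)$. By (H2) and (H5), $K\le\tilde K\le CK$. The sequence $\tilde W_k=\sum_i\tilde K(d_i/H_k)$ is nondecreasing in $k$ and comparable to $V_k$.

Group the values of $k$ according to the integer part of $\log\tilde W_k/\log(1+\eta)$. There are $O(\log n)$ groups. If $k'$ is the first element of the group of $k$, then
$$\sum_i|w_{ik}-w_{ik'}|\le\tilde W_k-\tilde W_{k'}\le C\eta V_k,\qquad V_{k'}\le(1+C\eta)V_k .$$
Also $w_{ik'}>0$ implies $w_{ik}>0$, so every $g$ allowed for $k$ is allowed for $k'$.

Apply Lemma 2 to the weights $w_{ik}-w_{ik'}$, with $M=B_n$ and $L=(A+1)\log n$, and take a union bound over $k$. For large $n$, outside an event of probability $2n^{-A}$,
$$|\nu_k(g)-\nu_{k'}(g)|\le C_A\sqrt{\eta V_k\log n}\qquad\text{for all }k\text{ and all allowed }g.\tag{15}$$

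*Step 2: one value $k'$.* Use (T1) with $p_i=w_{ik'}^2/V$ and $V=V_{k'}$. Then $G=g\circ Q$ satisfies $\int G^2\le1$ and $|G|\le B_n$. Form the cells with $B=B_n$, and define
$$\Phi(z)=\sup\Big\{\sum_IG_I\sqrt{|I|}\,z_I:\ (G_I)\text{ monotone},\ \sum_IG_I^2|I|\le1\Big\}.$$
This function is nonnegative, convex and $1$-Lipschitz. By Lemma 5, outside an event of probability $n^{-A}$,
$$|\nu_{k'}(g)|\le\sqrt{V_{k'}}\,\big(\Phi(S)+C_A\eta^{1/4}\sqrt{\log n}\big)\qquad\text{for all allowed }g.\tag{16}$$

The covariance of $S$ is at most the identity. Its Gaussian counterpart $S'$ can therefore be completed to a standard normal vector $\zeta$ by adding an independent centered Gaussian vector. For $0<\alpha<1$, Jensen's inequality and (T4) give
$$\mathbb Ee^{\alpha\Phi(S')^2/2}\le\mathbb Ee^{\alpha\Phi(\zeta)^2/2}\le2q\,\mathbb Ee^{\alpha T_{N_0}^2/2}\le n^{\gamma(q-1)+o(1)}.$$
The factor $2$ accounts for the two directions of monotonicity. By Markov's inequality, Eq. (12) and Lemma 6, for every $s'\in(\gamma,s)$,
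$$\mathbb P\big(\Phi(S)>\sqrt{s'\log n}\big)\le n^{-I_\gamma(s')+o(1)}.$$

Take a union bound over the $O(\log n)$ groups. For $\eta$ small enough in terms of $s$, $s'$ and $A$, Eqs. (15) and (16) give the lemma with exponent $I_\gamma(s')$. Let $s'\uparrow s$. ∎

**Proof of Lemma 4:** Put $N_1=\lfloor B_n^2/\log^4n\rfloor=n^{\gamma+o(1)}$, and form the cells with $B=\sqrt{N_1}$. Every $G\in\mathcal G_{N_1}$ satisfies $|G|\le B$. Define the $1$-Lipschitz function
$$\Phi_0(z)=\sup_{G\in\mathcal G_{N_1}}\sum_I\bar G_I\sqrt{|I|}\,z_I .$$
With $S$ as in Eq. (14), we have $T^*\ge\Phi_0(S)$. The density bounds change the estimates following Eq. (14) by at most a factor $2$, so Lemma 6 applies.

Let $S_0$ have coordinates $(\mathbb W(\mathbb 1_I)-|I|\,\mathbb W(1))/\sqrt{|I|}$. Since $\operatorname{Var}G(U_i)=\min_c\mathbb E(G(U_i)-c)^2$, the density bounds give
$$(1-\epsilon_n)\operatorname{Cov}S_0\le\operatorname{Cov}S\le(1+\epsilon_n)\operatorname{Cov}S_0 .$$
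We may therefore realize $S'=\sqrt{1-\epsilon_n}\,S_0+S_1$, where $S_1$ is an independent centered Gaussian vector with covariance at most $2\epsilon_n$ times the identity. The dimension is $O(\log n)$. Hence, for any fixed $A$, we have $|S'-S_0|=o(\sqrt{\log n})$ outside an event of probability $n^{-A}$.

Because $\int\bar G=0$, we have $\Phi_0(S_0)=\sup_{\mathcal G_{N_1}}\mathbb W(\bar G)$. Fix $\kappa>0$ and choose $\eta$ small in terms of $\kappa$ and $A$. The white noise part of Lemma 5 then gives
$$\Phi_0(S')\ge T_{N_1}-\kappa\sqrt{\log n}$$
outside an event of probability $2n^{-A}$.

Put $\sqrt{s'}=\sqrt s+2\kappa$. The two directions of Lemma 6 give
$$\mathbb P\big(T_{N_1}^2>s'\log n\big)\le n^{o(1)}\,\mathbb P\big(T^*>\sqrt{s\log n}\big)+3n^{-A},$$
$$\mathbb P\big(T^*\le\sqrt{s\log n}\big)\le n^{o(1)}\Big(\mathbb P\big(T_{N_1}^2\le s'\log n\big)+n^{-A}\Big).$$

If $s>\gamma$, the left side of the first inequality is $n^{-I_\gamma(s')+o(1)}$ by (T4). Take $A>I_\gamma(s')$ and then let $\kappa\downarrow0$.

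If $s<\gamma$, choose $\kappa$ so that $s'<\gamma$. By (T4), the right side of the second inequality tends to zero. ∎

## 3 Conclusion

Under local slope and moment conditions, the almost complete rate of the kNN M-regression estimator holds simultaneously in the number of neighbors and over convex losses with monotone scores. Selecting the loss or its scale from the same data, within such a family, does not affect the rate.

It can affect the constant. For additive noise with a Lipschitz log-density, the constant is determined by the polynomial growth exponent of the permitted gross-error sensitivity, and it lies between $\sqrt2$ and $3^{3/4}$.

Our results concern a fixed point $x$ and independent observations. The proof of Theorem 1 uses only that the responses are conditionally independent given the covariates, with $Y_i$ following the law of $Y$ given $X=X_i$. Serially dependent responses are not covered. The upper bounds allow Gaussian and heteroscedastic noise, but we have not proved the matching lower bound for translation losses in those cases.
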